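\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Decay laws for the learning curves of Soft Margin Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how slowly the generalization error of a linear Soft Margin Classifier (SMC) can approach its asymptotic value. The training set consists of $\alpha N$ isotropic gaussian patterns in dimension $N\ge2$, labelled by any unrealizable rule for which class and pattern are linearly correlated. With squared slacks and a fixed hyperparameter $C$, the distance to the asymptote is always $O(\alpha^{-1/2})$. With the usual linear slacks and no bias it is always $O((\ln\alpha)^{-1/2})$, and this law is optimal. It is attained, in every dimension and however $C$ is tuned, by a rule on which the SMC converges to the best hyperplane through the origin. In the thermodynamic limit, at fixed $C$ and without bias, we classify the decay laws of these rules when they consist of finitely many parallel hyperplanes. Besides the two known regimes, there is a logarithmic one and a power law with a continuously varying exponent. With linear slacks and a bias there is no universal law in this limit: every slowly varying function with values in a suitable interval is asymptotically a learning curve, so the error need not converge. These results answer a question of Risau-Gusman and Gordon.
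\end{abstract}

\section{Introduction}

A Support Vector Machine separates two classes by a hyperplane kept as far as possible from the training patterns. When no hyperplane classifies them all correctly, the margin constraints are relaxed at a price. Given $M=\alpha N$ patterns $x_\mu\in\mathbb R^N$ with classes $y_\mu=\pm1$, the {\it Soft Margin Classifier} (SMC) of Cortes and Vapnik~\cite{CV} minimizes
\begin{equation}\label{cost}
\frac12|w|^2+C\sum_{\mu=1}^M\zeta_\mu^k
\quad\text{subject to}\quad
y_\mu\Big(\frac{w\cdot x_\mu}{\sqrt N}+b\Big)\ge1-\zeta_\mu,\quad \zeta_\mu\ge0 .
\end{equation}
The exponent of the slacks is $k=1$ (the hinge loss, which is the usual choice) or $k=2$. The bias $b$ is either set to zero or left free. We consider SMCs acting directly on isotropic gaussian inputs.

Sorting learning curves by their behaviour at large $\alpha$ is an old aim of the statistical mechanics of learning~\cite{SST}. Risau-Gusman and Gordon~\cite{RG1,RG} calculated the curves of SMCs without bias for rules made of parallel hyperplanes. They found that the generalization error approaches its limit like $\alpha^{-1/2}$ when one of the hyperplanes contains the origin, and exponentially otherwise. Additive gaussian noise gave an $\alpha^{-1}$ law. They asked whether the regimes they had found are universal among unrealizable rules, and they speculated on the effect of a bias.

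For unrealizable rules with $\E[yx]\ne0$, the answer has three parts.
\begin{itemize}
\item For $k=2$ and fixed $C$, with or without bias, no rule is slower than $\alpha^{-1/2}$.
\item For $k=1$ without bias, the slowest law at fixed $C$ is $(\ln\alpha)^{-1/2}$. On some rules no tuning of $C$ improves it. The error then takes $N\exp(\Theta(\epsilon^{-2}))$ examples to settle within $\epsilon$ of its limit, although the classifier has only $N$ parameters.
\item For $k=1$ with bias and fixed $C$, the learning curve in the thermodynamic limit may converge arbitrarily slowly, or oscillate forever.
\end{itemize}

The logarithm has a simple origin. For $k=1$ the curvature of the loss comes only from the patterns on the margin. Suppose that the margin falls in the middle of a band of width $2\omega$ containing no correctly classified pattern. A tilt of the hyperplane by an angle $\beta$ is then opposed only by gaussian tails, of weight about $\exp(-\omega^2/2\beta^2)$. This has to balance the sampling fluctuations, of size $\alpha^{-1/2}$, which gives $\beta\simeq\omega/\sqrt{\ln\alpha}$. A symmetry of the gaussian distribution will show that nothing worse can happen without bias.

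At fixed $\alpha$, the replica equations for teachers depending on one direction have been proved by Aubin et al.~\cite{AKLZ}. For the hinge loss, square-root rates are known under conditions that make the expected loss locally strongly convex~\cite{Koo,WYCL}. We make no such assumption. The quality of the limiting classifier has been studied extensively~\cite{BLSS,ABHU,Ji}, whereas our subject is the approach to that limit. For the same reason our results differ from the arbitrarily slow convergence to the Bayes risk found by Devroye~\cite{Dev}. The closest phenomena we know of concern medians and $L_1$ regression in fixed dimension, where a vanishing density changes the rates and a gap makes the estimate oscillate~\cite{FT,Knight}. Our local expansions use the convexity method of that literature~\cite{Pollard,Knight}.

Section~\ref{sec:def} fixes the definitions and gives the estimate on which the method rests. In section~\ref{sec:results} we treat arbitrary rules (\ref{sec:all}), rules with finitely many hyperplanes (\ref{sec:finite}), the tuning of $C$ (\ref{sec:tune}), rules with infinitely many hyperplanes (\ref{sec:infinite}), and classifiers with bias (\ref{sec:bias}). Section~\ref{sec:concl} discusses the scope of the results.

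\section{What is a decay law?}
\label{sec:def}

The patterns are independent standard gaussian vectors of $\mathbb R^N$, $N\ge2$. A {\it rule} is any conditional distribution of $y$ given $x$. We write $\varphi$ for the standard gaussian density, $H(t)=\int_t^\infty\varphi$, and $P_M$ for the average over the training set. The letters $K$ and $c$ denote positive constants. They may change from line to line, but never depend on $N$ or $\alpha$.

Put $w=\sqrt N v$. We describe a classifier by its {\it field} $h(x)=v\cdot x+b$, identified with $(v,b)$, and set $\|h\|^2=|v|^2+b^2$. Without bias we write $v$ for $h$. Eliminating the slacks from (\ref{cost}) shows that the SMC $\hat h$ minimizes
\[
F(h)=L_M(h)+\frac\lambda2|v|^2,\qquad L_M(h)=P_M\,\ell(yh(x)),\qquad \lambda=\frac1{C\alpha},
\]
where $\ell(t)=(1-t)_+^k$. If the bias is not unique, any measurable choice is allowed. Let $L(h)=\E\,\ell(yh(x))$ and $\cE=L-\inf L$.

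The error of a field is $\epsilon(h)=P(yh(x)\le0)$, and the learning curve is $\epsilon_g=\E\,\epsilon(\hat h)$. The rule is {\it unrealizable} if $\epsilon_{\min}=\inf\epsilon(h)>0$, where the infimum is over the allowed fields. A {\it decay law} describes the difference between $\epsilon_g$ and its limit $\epsilon_\infty$ at large $\alpha$.

Let $X=yx$. We assume throughout that
\[
\delta=|\E X|>0 .
\]
The excluded case is the one called memorization without generalization in~\cite{RG}. Since $X=\pm x$, every rule satisfies
\begin{equation}\label{sym}
P(X\in U)=P(x\in U)\qquad\text{whenever }U=-U .
\end{equation}

To expand the cost around a field $h_0$, we use the remainder
\[
D=\ell(yh)-\ell(yh_0)-\ell'(yh_0)\,y(h-h_0),\qquad 0\le D\le|h(x)-h_0(x)|^k ,
\]
with the convention $\ell'(1)=0$. Let $B=-P_M[\ell'(yh_0)\,y\,(x,1)]$, dropping the last component if there is no bias. Then
\begin{equation}\label{expand}
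F(h)=L_M(h_0)+P_MD-B\cdot(h-h_0)+\frac\lambda2|v|^2 .
\end{equation}
If $h_0$ minimizes $L$ and $v_0\neq0$, then $\E B=0$ and $\E D=\cE(h)$.

Put $\eta=(\ln\alpha)^2/\alpha$. We call a pattern {\it exceptional} for a unit vector $e$ if $|e\cdot x|>\sqrt{2\ln\alpha}$.

\begin{lemma}\label{lem:unif}
There are absolute constants $K,\alpha_0$ such that, for any rule and $\alpha\ge\alpha_0$, the following hold with probability at least $1-\alpha^{-N}$.

(i) For all unit vectors $e,e'$ and $j=0,1,2$,
\[
P_M\big[\,|e'\cdot x|^j\,;\ x\text{ exceptional for }e\,\big]\le K\eta .
\]

(ii) For all fields $h,h_0$ and all $0<\vartheta\le1$,
\[
|P_MD-\E D|\le\vartheta\,\E D+K\eta\,\|h-h_0\|^k/\vartheta .
\]
\end{lemma}

\begin{proof}
Consider the events $\{D>\tau\}$ and $\{|e\cdot x|>\tau\}$. For a given example, each is decided by the signs of a bounded number of polynomials of degree at most two in at most $2N+3$ parameters. By Warren's bound~\cite{GJ}, $m\ge n$ such polynomials in $n$ variables have at most $(Km/n)^n$ sign patterns. So the number $\Pi$ of ways in which these events can split $2M$ examples satisfies $\ln\Pi\le KN\ln\alpha$.

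The relative Vapnik--Chervonenkis inequalities~\cite[Theorem 5.1]{BBL} state that, with probability at least $1-2p_0$, all the events $U$ of the family satisfy
\[
|P_MU-PU|\le\kappa\sqrt{\max(P_MU,PU)},\qquad\kappa^2=4\ln(4\Pi/p_0)/M .
\]
This implies $|\sqrt{P_MU}-\sqrt{PU}|\le\kappa$. Taking $p_0=\alpha^{-N}/4$, we get
\begin{equation}\label{vc}
|P_MU-PU|\le\vartheta\,PU+\frac{K\ln\alpha}{\vartheta\alpha}.
\end{equation}

A pattern is exceptional with probability at most $1/\alpha$. By (\ref{vc}), each $e$ has at most $m=\lceil KN\ln\alpha\rceil$ exceptional patterns. An $m\times N$ gaussian matrix has norm larger than $\sqrt m+\sqrt N+\tau$ with probability at most $\exp(-\tau^2/2)$~\cite{DS}. Take $\tau=2\sqrt{m\ln\alpha}$ and sum over the at most $\alpha^m$ sets of $m$ patterns. Except with probability $\alpha^{-m}$, the sum of $(e'\cdot x_\mu)^2$ over any such set is at most $16m\ln\alpha$. This proves (i) for $j=0,2$, and hence for $j=1$.

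For (ii), there is a unit vector $e$ with $|h(x)-h_0(x)|\le\|h-h_0\|(1+|e\cdot x|)$. Let $\tau_0=\|h-h_0\|^k(1+\sqrt{2\ln\alpha})^k$. Integrating (\ref{vc}) for $U=\{D>\tau\}$ over $0<\tau<\tau_0$ gives the required bound for $\min(D,\tau_0)$. The rest, $(D-\tau_0)_+$, vanishes unless $x$ is exceptional for $e$. Its empirical mean is at most $K\eta\|h-h_0\|^k$ by (i), and so is its true mean by the gaussian tail bound.
\end{proof}

A {\it one-direction rule} depends only on $z=x_1$, and is therefore defined for all $N$. We study such rules in the {\it thermodynamic limit}: first $N\to\infty$ with $M/N\to\alpha$, and then $\alpha\to\infty$. An asymptotic statement about $\epsilon_g(\alpha)$ is meant for both the upper and the lower limit in $N$.

Suppose that such a rule has a minimizer $h_0$ of $L$ that depends only on $z$, with $v_0\ne0$. Let $B_\perp$ be formed by the components $2,\dots,N$ of $B$. Given the pairs $(z_\mu,y_\mu)$, it is a centred gaussian vector with covariance $M^{-1}P_M[\ell'(yh_0)^2]$ times the identity. The other components of $B$ have mean zero and variance $O(1/M)$. Hence, with probability tending to one as $N\to\infty$, the conclusions of Lemma~\ref{lem:unif} hold, those other components are at most $\alpha^{-2}$ in absolute value, and
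\begin{equation}\label{typ}
\big|\sqrt\alpha\,|B_\perp|-\sigma\big|\le1/\alpha,\qquad\sigma^2=\E\,\ell'(yh_0)^2 .
\end{equation}
We call such training sets {\it typical}. All our estimates for them are uniform in $N$.

\section{Results}
\label{sec:results}

\subsection{Arbitrary rules}
\label{sec:all}

In this section the rule may be stochastic, and may depend on all the coordinates.

\begin{theorem}\label{thm:all}
Let $N\ge2$ and consider any rule with $\delta>0$.

(a) For $k=1$ without bias, there is a number $\epsilon_\infty$, depending only on the rule, such that for $\alpha\ge2$ and $C\ge\alpha^{-1/4}$,
\[
\E\,|\epsilon(\hat h)-\epsilon_\infty|\le K\sqrt{\frac{\ln(4/\delta)}{\ln\alpha}} .
\]
The constant $K$ is absolute.

(b) For $k=2$, with or without bias, and an unrealizable rule, there is a number $\epsilon_\infty$, independent of $\alpha$ and $C$, such that
\[
\E\,|\epsilon(\hat h)-\epsilon_\infty|\le K\alpha^{-1/2}.
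\]
Here $K$ depends only on lower bounds for $\delta$, $\epsilon_{\min}$ and $C$.

In both cases, $\epsilon_\infty=\epsilon(h_0)$ for any minimizer $h_0$ of $L$.
\end{theorem}

Part (a) rests on the fact that no rule can make the expected hinge loss completely flat under a change of direction.

\begin{lemma}\label{lem:angle}
Let $k=1$ and $0<\rho\le1$. If $|v|,|v'|\ge\rho$ and the angle between $v$ and $v'$ is $\theta>0$, then
\[
\cE(v)+\cE(v')\ge\exp\big(-60/(\rho\theta)^2\big).
\]
\end{lemma}

\begin{proof}
The quantity $\ell(t)+\ell(t')-2\ell((t+t')/2)$ is nonnegative, and it is at least $1$ when $t\ge2$ and $t'\le-2$. Hence $\cE(v)+\cE(v')\ge P(X\in U)$, where $U$ is the set on which $v\cdot x$ and $v'\cdot x$ have opposite signs and absolute values at least $2$. By (\ref{sym}), this probability is the gaussian measure of $U$.

In a plane containing $v$ and $v'$, the signs are opposite in two sectors of opening $\theta$. In the middle half of each sector, at distance $R$ from the origin, both absolute values are at least $\rho R\sin(\theta/4)\ge\rho R\theta/5$. So the measure of $U$ is at least $(\theta/2\pi)\exp(-50/(\rho\theta)^2)$. Finally, $\theta/2\pi\ge\exp(-10/\theta^2)$ on $(0,\pi]$.
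\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Let $\Lambda=\ln(4/\delta)$ and $\rho=(8\Lambda)^{-1/2}$. We have
\[
L(v)=1-v\cdot\E X+\E(v\cdot X-1)_+ .
\]
At $v=2\rho\,\E X/\delta$, the last term is at most $4\rho\varphi(1/(2\rho))\le\rho\delta/2$. Thus $\inf L\le1-3\rho\delta/2$, while $L\ge1-\rho\delta$ on the ball of radius $\rho$. It follows that $\cE(v)<\rho\delta/2$ implies $|v|>\rho$.

By Lemma~\ref{lem:angle}, the directions of all minimizing sequences converge to the same unit vector $u$, and
\begin{equation}\label{modulus}
\angle(v,u)\le\frac1\rho\sqrt{\frac{60}{\ln(1/\cE(v))}}\qquad\text{if }\cE(v)<\rho\delta/2 .
\end{equation}
Set $\epsilon_\infty=\epsilon(u)$. Rotation invariance gives $|\epsilon(v)-\epsilon_\infty|\le\angle(v,u)/\pi$.

Let $R=\alpha^{1/4}$, $v^R=v\min(1,R/|v|)$ and $T(t)=(1-|t|)_+$. If $|v|>R$, then
\[
\ell(v^R\cdot X)\le\ell(v\cdot X)+T(v^R\cdot X),\qquad\E\,T(v^R\cdot X)\le1/R .
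\]
For a $1$-Lipschitz function $f$, symmetrization and contraction~\cite{LT} give
\[
\E\sup_{|v|\le R}|(P_M-\E)f(v\cdot X)|\le4R\sqrt{N/M}.
\]
Let $Z$ be the sum of these suprema for $f=\ell$ and $f=T$, so that $\E Z\le8\alpha^{-1/4}$. For every $v$,
\begin{align*}
L(\hat v^R)&\le L_M(\hat v)+1/R+2Z\le F(v^R)+1/R+2Z\\
&\le L(v)+2/R+\lambda R^2/2+3Z .
\end{align*}
Since $\lambda R^2\le\alpha^{-1/4}$, the mean of $\cE(\hat v^R)$ is at most $27\alpha^{-1/4}$. Hence $\cE(\hat v^R)\le\alpha^{-1/8}$ except with probability $27\alpha^{-1/8}$.

If $\ln\alpha\ge24\Lambda$, then $\alpha^{-1/8}\le(\delta/4)^3<\rho\delta/2$. Applying (\ref{modulus}) to $\hat v^R$, which has the direction of $\hat v$, proves the claim. If $\ln\alpha<24\Lambda$, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
We may assume $\alpha\ge\alpha_0$. If $\|f\|=1$, then $f(x)$ is gaussian with second moment one, so $P(|f(x)|<\tau)\le K\tau$. Therefore $P(yf\le-\tau)\ge\epsilon_{\min}-K\tau$, which gives $L(h)\ge c\|h\|$. Thus $L$ has a minimizer $h_0$, and $\|h_0\|\le K$.

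The gradient of $L$ is $2$-Lipschitz. At $(0,b_0)$, its $v$-component is $\frac12(\ell'(b_0)+\ell'(-b_0))\E X$, whose norm is at least $2\delta$. Hence $|v_0|\ge\delta$.

For $\|h-h_0\|\le\delta/2$ we then have $\delta/2\le|v|\le K$ and $|b|\le K$. Comparing the normals and the offsets of the two hyperplanes gives $|\epsilon(h)-\epsilon(h_0)|\le K\|h-h_0\|$. Also $P(|h(x)|<1)\ge c$. The second derivative of $L$ at $h$ in a unit direction $f$ is therefore
\[
2\E[f(x)^2;\,yh<1]\ge2\E[f(x)^2;\,|h|<1]\ge c .
\]
By (\ref{expand}) and Lemma~\ref{lem:unif} with $\vartheta=1/2$,
\[
F(h)-F(h_0)\ge c\|h-h_0\|^2-(|B|+K\eta)\|h-h_0\|
\]
on this ball. Convexity gives $\min(\|\hat h-h_0\|,\delta/2)\le K(|B|+\eta)$. So $|\epsilon(\hat h)-\epsilon(h_0)|\le K(|B|+\eta)$, except with probability $\alpha^{-N}$. Finally, $B$ is the mean of $M$ independent centred vectors with second moment at most $KN$, so $\E|B|^2\le K/\alpha$.
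\end{proof}

\subsection{Rules with finitely many parallel hyperplanes}
\label{sec:finite}

Here there is no bias and $C$ is fixed. Consider an unrealizable one-direction rule. Let $u$ be the first coordinate vector, oriented so that the stability $\gamma=yz$ has positive mean. The density of $\gamma$ is $p=(1+g)\varphi$, where $g$ is the odd part of $\E[y\,|\,z]$.

Write $v=(r,v_\perp)$, $s=|v_\perp|$ and $\beta=s/r$. Then $v\cdot X$ is distributed as $r\gamma+s\xi$, with $\xi$ an independent standard gaussian variable. In particular $L$ is a function of $(r,s)$ that does not depend on $N$. For $r>0$ we have $\epsilon(v)=\E H(\gamma/\beta)$, that is,
\begin{equation}\label{G}
\epsilon(v)-\epsilon(u)=G(\beta)\equiv2\int_0^\infty g(z)H(z/\beta)\varphi(z)\,dz .
\end{equation}

By Jensen's inequality, $L$ attains its minimum at $s=0$. There its minimizers are the vectors $u/t$, where $t>0$ solves
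\begin{equation}\label{stat}
\E[\gamma;\gamma<t]=0\quad(k=1),\qquad\quad\E[\gamma(t-\gamma)_+]=0\quad(k=2).
\end{equation}
Hence $\epsilon_\infty=\epsilon(u)$. We put $\Delta(\alpha)=\epsilon_g(\alpha)-\epsilon_\infty$.

For $k=2$ the solution is unique, and we call every rule {\it regular}. For $k=1$ the left side of (\ref{stat}) is continuous and nondecreasing in $t>0$. It is negative near $0$ and positive at infinity, so the solutions form a compact interval $[t_1,t_2]$. We call the rule {\it regular} if $t_1=t_2=t$ and $p$ has positive left and right limits $p_-,p_+$ at $t$. We call it {\it critical} if $t_1<t_2$, and then put
\[
t_c=(t_1+t_2)/2,\qquad\omega=(t_2-t_1)/2 .
\]
A critical rule has no stabilities in $(t_1,t_2)$.

\begin{proposition}\label{prop:beta}
For typical training sets and large $\alpha$, we have $\hat r>0$ and
\[
\hat\beta=(1+o(1))\frac A{\sqrt\alpha}\quad\text{(regular rule)},\qquad
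\hat\beta=(1+o(1))\frac\omega{\sqrt{\ln\alpha}}\quad\text{(critical rule)}.
\]
The constant $A>0$ depends only on the rule and on $k$.
\end{proposition}

\begin{proof}
{\it Regular rules.} Let $v_0=u/t$ and $r=1/t+a$. We claim that $\cE=Q(a,s)+o(a^2+s^2)$, where, with $Y=at+s\xi$,
\[
Q=\frac t2\,\E\big[p_-Y_+^2+p_+Y_-^2\big]\quad(k=1),\qquad Q=\E\big[(a\gamma+s\xi)^2;\gamma<t\big]\quad(k=2).
\]
For $k=2$ this is Taylor's formula. For $k=1$, the remainder $D$ equals $|r(\gamma-t)+Y|$ when $\gamma$ lies between $t-Y/r$ and $t$, and vanishes otherwise. Given $\xi$, its mean is at most $Y^2/r$. This mean is $(p_-+o(1))Y^2/(2r)$ if $Y>0$, and $(p_++o(1))Y^2/(2r)$ if $Y<0$. Dominated convergence proves the claim.

Now take $v=v_0+(a,n)/\sqrt\alpha$, with $n\in\mathbb R^{N-1}$, and let $e=B_\perp/|B_\perp|$. By (\ref{expand}), (\ref{typ}) and Lemma~\ref{lem:unif} with $\vartheta=1/\ln\alpha$,
\[
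\alpha\big(F(v)-F(v_0)\big)=Q(a,|n|)-\sigma\,e\cdot n+o(1)
\]
uniformly on every ball $|(a,n)|\le R$.

The function $Q(a,s)-\sigma s$ is strictly convex and coercive. Its minimum is negative, so its minimizer $(a_*,s_*)$ has $s_*>0$. If $R$ is large, the right side above is positive on the boundary of the ball. By convexity the minimizer of $F$ lies inside, and its coordinates $(a,|n|)$ tend to $(a_*,s_*)$. This proves the first formula, with $A=ts_*$.

{\it Critical rules.} Let $v_0=u/t_c$. Almost surely,
\[
D=(v\cdot X-1)_+\,1_{\gamma\le t_1}+(1-v\cdot X)_+\,1_{\gamma\ge t_2}.
\]
Thus $\cE$ vanishes exactly when $s=0$ and $1/t_2\le r\le1/t_1$. Being convex, it is coercive. On any fixed ball around $v_0$, Lemma~\ref{lem:unif} gives
\begin{equation}\label{low}
F(v)-F(v_0)\ge\tfrac12\cE(v)-(\sigma+o(1))\,s/\sqrt\alpha-K\eta .
\end{equation}
This is positive on a large sphere, so $\hat v$ is bounded. It also gives $\cE(\hat v)=O(\alpha^{-1/2})$. Hence $\hat r$ is within $o(1)$ of $[1/t_2,1/t_1]$.

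Fix $0<\nu<1$ and consider $v=(u+\beta e)/t_c$ with $\beta=\nu\omega/\sqrt{\ln\alpha}$. Then
\[
\cE(v)\le t_c^{-1}\E(\beta\xi-\omega)_+\le s\,\varphi(\omega/\beta)=o(s/\sqrt\alpha).
\]
By Lemma~\ref{lem:unif}, $F(v)-F(v_0)=-(\sigma+o(1))s/\sqrt\alpha$. Compare this with (\ref{low}) at $\hat v$, and let $\nu\to1$. We obtain
\begin{equation}\label{slow}
\hat s\sqrt{\ln\alpha}\ge\omega/t_c-o(1).
\end{equation}

For the opposite bound, fix $\kappa>0$. Since $t_1$ is the least solution of (\ref{stat}), the event $t_1-\kappa<\gamma<t_1$ has positive probability. On this event, $D\ge\kappa$ as soon as $s\xi\ge1-rt_1+(r+1)\kappa$. Therefore
\[
H\Big(\frac{1-\hat rt_1+(\hat r+1)\kappa}{\hat s}\Big)=O(\alpha^{-1/2}),
\]
and the argument of $H$ is at least $(1-o(1))\sqrt{\ln\alpha}$. The event $t_2<\gamma<t_2+\kappa$ gives the same bound with $\hat rt_2-1$ in place of $1-\hat rt_1$. As $\kappa$ is arbitrary,
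\[
\hat s\sqrt{\ln\alpha}\le\min(1-\hat rt_1,\ \hat rt_2-1)+o(1).
\]
As a function of $\hat r$, this minimum has its largest value $\omega/t_c$ only at $\hat r=1/t_c$. Together with (\ref{slow}), this gives $\hat r\to1/t_c$ and $\hat s\sqrt{\ln\alpha}\to\omega/t_c$.
\end{proof}

Minimizing $Q-\sigma s$ gives $A=\sqrt{\E(t-\gamma)_+^2}/P(\gamma<t)$ for $k=2$. For $k=1$ it gives $A=\sqrt{P(\gamma<t)}/p(t)$ when $p$ is continuous at $t$.

\begin{theorem}\label{thm:four}
Let $y=\sgn\mathcal P(z)$, with $\mathcal P$ a polynomial, be an unrealizable rule with $\delta>0$. Let $z_0\ge0$ be the largest number such that $g=0$ almost everywhere on $(0,z_0)$. The rule is either regular or critical. In the thermodynamic limit, without bias and at fixed $C$, the value of $|\Delta(\alpha)|$ is
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{l|c|c}
 & $z_0=0$ & $z_0>0$\\ \hline
regular & $\dfrac{A+o(1)}{\pi\sqrt\alpha}$ & $\exp\Big(-\dfrac{z_0^2+o(1)}{2A^2}\,\alpha\Big)$\\
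critical ($k=1$) & $\dfrac{\omega+o(1)}{\pi\sqrt{\ln\alpha}}$ & $\alpha^{-z_0^2/(2\omega^2)+o(1)}$
\end{tabular}
\end{center}
Rules with five hyperplanes realize the logarithmic law, and the last law with every exponent in $(0,\infty)$.
\end{theorem}

The condition $z_0=0$ means that the class changes at the origin. The first line of the table contains the two regimes of~\cite{RG}.

\begin{proof}
The function $g$ is piecewise constant, with values in $\{-1,0,1\}$. For $k=1$, if $p$ vanishes on one side of a solution of (\ref{stat}), the solutions fill an interval. So the rule is regular or critical.

Just above $z_0$ we have $g=\pm1$. By (\ref{G}), as $\beta\to0$, $|G(\beta)|\sim\beta/\pi$ if $z_0=0$, and $\ln|G(\beta)|\sim-z_0^2/(2\beta^2)$ otherwise. The table now follows from Proposition~\ref{prop:beta}.

For the examples, take $0\le z_0<t_1<t_2$ and
\begin{equation}\label{five}
\mathcal P(z)=(z-z_0)(z^2-t_1^2)(z^2-t_2^2).
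\end{equation}
On the four intervals into which these points divide $(0,\infty)$, the function $g$ takes the values $0,1,-1,1$. The rule is critical, with gap $(t_1,t_2)$ and $\E\gamma=2\varphi(t_2)>0$, when
\begin{equation}\label{crit}
\varphi(z_0)+\varphi(t_2)=2\varphi(t_1).
\end{equation}
Fix $t_1<\sqrt{2\ln2}$. Then (\ref{crit}) determines $t_2$ for each $z_0\in[0,t_1)$, and $t_2\to t_1$ as $z_0\to t_1$. The exponent $z_0^2/(2\omega^2)$ therefore runs continuously from $0$ to $\infty$.
\end{proof}

\subsection{A rule for which no choice of $C$ helps}
\label{sec:tune}

A stronger regularization adds curvature to the cost, so one might hope to remove the logarithm by tuning $C$. A small deformation of (\ref{five}) rules this out, even if $C$ is chosen with knowledge of the rule and of the training set. No thermodynamic limit is needed.

\begin{theorem}\label{thm:tune}
Let $k=1$, without bias, and let $\epsilon_0>0$. There is a deterministic rule depending only on $(x_1,x_2)$, with $\delta>0$ and
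\[
0<\epsilon_\infty=\epsilon_{\min}\le\epsilon_0 ,
\]
and there are constants $c,\alpha_1>0$ with the following property. For every $N\ge2$ and $\alpha\ge\alpha_1$, with probability at least $1/3$,
\[
\epsilon(\hat v)\ge\epsilon_{\min}+\frac c{\sqrt{\ln\alpha}}\qquad\text{simultaneously for all }C>0 .
\]
\end{theorem}

With Theorem~\ref{thm:all}(a), this shows that the optimally tuned SMC has a mean excess error of exact order $(\ln\alpha)^{-1/2}$ on this rule.

\begin{proof}
{\it The rule.} For $0<t_0<t_1<t_2<t_3$, let
\[
W=\{t_0<x_1\le t_1,\,x_2>x_1\}\cup\{t_1<x_1<t_2\}\cup\{t_2\le x_1<t_3,\,x_2<x_1\}.
\]
Put $y=-\sgn x_1$ on $W\cup(-W)$, and $y=\sgn x_1$ elsewhere. Then $X$ has twice the gaussian density on $(\{x_1>0\}\setminus W)\cup(-W)$. Let $m_i(t)=\E[X_i;X_1\le t]$. We require $m_1(t_1)=m_2(t_1)=0$, that is,
\begin{gather*}
\int_0^{t_1}z\varphi=2\int_{t_0}^{t_1}zH\varphi+\int_{t_1}^{t_2}z\varphi+\int_{t_2}^{t_3}z(1-H)\varphi,\\
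\int_{t_2}^{t_3}\varphi^2=2\int_{t_0}^{t_1}\varphi^2 .
\end{gather*}
For $t_0=t_1$ and $t_3=t_2$, these equations reduce to (\ref{crit}) with $z_0=0$. At that point the Jacobian with respect to $(t_2,t_3-t_2)$ is triangular, with nonzero diagonal. So a nearby solution exists for $t_0$ slightly below $t_1$, and the second equation forces $t_3>t_2$. In (\ref{crit}) with $z_0=0$, we have $t_2/t_1\to\sqrt2$ as $t_1\to0$. We can thus arrange that
\[
t_3\le3t_0/2,\qquad t_3-t_0\le\min(\epsilon_0,1/6).
\]
Define $u$, $t_c$ and $\omega$ as before. The gradient of $L$ vanishes at $v_0=u/t_c$, and $\E X_1=\E[X_1;X_1>t_1]>0$. Hence $\epsilon_\infty=\epsilon(u)$, and $0<\epsilon(u)\le t_3-t_0$.

{\it The direction $u$ is optimal.} We show that
\begin{equation}\label{kink}
\epsilon(v)-\epsilon(u)\ge\theta/(3\pi),\qquad\theta=\angle(v,u).
\end{equation}
The left side equals $\theta/\pi-2P(U)$, where $U$ is the part of $W\cup(-W)$ on which $v$ and $u$ disagree. If $\theta\ge\pi/2$, then $P(U)\le1/6\le\theta/(3\pi)$. If $0<\theta<\pi/2$, the probability of disagreement given $|x_1|=z$ is $H(z\cot\theta)$, which decreases with $z$. So
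\[
P(U)\le2\int_{t_0}^{t_3}H(z\cot\theta)\varphi(z)\,dz\le\frac{t_3-t_0}{t_3}\,\frac\theta\pi\le\frac\theta{3\pi}.
\]

{\it A good event.} Put $t_-=(t_0+t_1)/2$, $t_+=(t_2+t_3)/2$ and $d=(-1,1,0,\dots,0)$. Let $\kappa>0$ be small, depending only on the rule. Here $B=P_M[X;X_1\le t_1]$. For suitable $c,K$ and large $\alpha$, the following hold together with probability at least $1/3$:
\begin{itemize}
\item the conclusions of Lemma~\ref{lem:unif};
\item $B\cdot d\ge cM^{-1/2}$ and $|B_1|\le KM^{-1/2}$;
\item $|B_\perp|\ge c\alpha^{-1/2}$, if $N\ge3$;
\item the functions $t\mapsto P_M[(X_i)_\pm;X_1\le t]$, $i=1,2$, are uniformly within $\kappa$ of their means.
\end{itemize}
Indeed, the second condition has probability close to $1/2$ by the central limit theorem. The fourth has probability close to one by the Glivenko--Cantelli theorem. Both involve only two coordinates, whose law does not depend on $N$. The third has probability close to one because, given those coordinates, $B_3,\dots,B_N$ are independent centred gaussian variables of variance $P_M(X_1\le t_1)/M$.

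Suppose that on this event, for some $C>0$,
\[
\hat v=r(u+\beta e),\qquad r>0,\qquad0\le\beta\le\kappa/\sqrt{2\ln\alpha},
\]
where $e$ is a unit vector orthogonal to $u$. By (\ref{kink}), it suffices to derive a contradiction. None of the constants below depends on $C$.

Put $t=1/r$. The Kuhn--Tucker conditions give
\begin{equation}\label{kt}
\lambda\hat v=\frac1M\sum_\mu a_\mu X_\mu,\qquad0\le a_\mu\le1,
\end{equation}
with $a_\mu=1$ if $\hat v\cdot X_\mu<1$ and $a_\mu=0$ if $\hat v\cdot X_\mu>1$. A pattern that is not exceptional for $e$ therefore has $a_\mu=1$ if $X_{\mu1}<t-\kappa$, and $a_\mu=0$ if $X_{\mu1}>t+\kappa$.

{\it Step 1: the margin lies between $t_-$ and $t_+$.} By (\ref{kt}) and the definition of the good event,
\[
|\lambda\hat v_i-m_i(t)|\le K\kappa+K\eta,\qquad i=1,2 .
\]
If $t\le t_-$, then $m_1(t)\le m_1(t_-)<0$, which contradicts $r>0$. If $t\ge t_+$, then $m_2(t)\ge2\int_{t_2}^{t_+}\varphi^2>0$ and $m_1(t)\le1$. This gives $\beta\ge c$, again a contradiction. So $t_-<t<t_+$, and for small $\kappa$ we have $t_0<t-\kappa<t+\kappa<t_3$.

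{\it Step 2: $\lambda$ is small and $N$ is large.} From (\ref{kt}),
\[
\lambda\,\hat v\cdot d-B\cdot d=\frac1M\sum_\mu\big(a_\mu-1_{X_{\mu1}\le t_1}\big)\,d\cdot X_\mu .
\]
A nonexceptional pattern with a nonzero coefficient is of one of two kinds. If $t_0<X_{\mu1}\le t_1$, the coefficient is negative, and $d\cdot X_\mu\le0$ because $X_\mu\notin W$. If $t_2\le X_{\mu1}<t_3$, the coefficient is positive and $d\cdot X_\mu\ge0$. By Lemma~\ref{lem:unif}(i), the right side is thus at least $-K\eta$. Since $\hat v\cdot d\le-1/(2t_3)$, we find
\[
\lambda+M^{-1/2}\le K\eta .
\]
For $N=2$ this is impossible at large $\alpha$. So $N\ge3$, $\lambda\le K\eta$ and $|B_1|\le K\eta$.

{\it Step 3: a tilted hyperplane has a lower cost.} Let $e'=B_\perp/|B_\perp|$ and $v'=v_0+s'e'$, with $s'=\omega/(t_c\sqrt{2\ln\alpha})$. Every pattern satisfies $|v_0\cdot X-1|\ge\omega/t_c$. Hence the remainder $D$ at $v'$ vanishes unless the pattern is exceptional for $e'$. By (\ref{expand}) and Lemma~\ref{lem:unif}(i),
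\[
F(v')\le L_M(v_0)-|B_\perp|s'+K\eta .
\]
On the other hand, $D\ge0$ gives
\[
F(\hat v)\ge L_M(v_0)-|B_\perp|r\beta-K\eta .
\]
For $\kappa\le\omega t_0/(2t_c)$ we have $r\beta\le s'/2$. Then $F(\hat v)\le F(v')$ implies $(\alpha\ln\alpha)^{-1/2}\le K\eta$, which is false for large $\alpha$.
\end{proof}

\subsection{Rules with infinitely many hyperplanes}
\label{sec:infinite}

If the hyperplanes may accumulate, the gaps between the four regimes are filled. To state this precisely, we use Hardy's {\it logarithmico-exponential} functions~\cite{Hardy}. They are built from the variable and real constants by arithmetic operations, $\exp$ and $\ln$. Such functions and their derivatives are eventually monotone, so the limits below exist in $[0,\infty]$.

\begin{theorem}\label{thm:every}
Let $\Psi$ be logarithmico-exponential, with $\Psi(\alpha)\to\infty$ and $\Psi(\alpha)=o(\alpha)$. Consider the SMC without bias, at fixed $C$, in the thermodynamic limit. There is an unrealizable one-direction rule with $\delta>0$ and
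\[
|\Delta(\alpha)|=\exp\big(-(1+o(1))\Psi(\alpha)\big)
\]
if and only if
\[
\lim\frac{\Psi(\alpha)}{\ln\ln\alpha}\ge\frac12\quad(k=1),\qquad\quad
\lim\frac{\Psi(\alpha)}{\ln\alpha}\ge\frac12\quad(k=2).
\]
The rule can be chosen deterministic, with countably many parallel hyperplanes.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:all}. The case $k=1$ with $0<\lim\Psi/\ln\alpha<1/2$ is contained in Theorem~\ref{thm:four}.

In the other cases we start from a rule (\ref{five}) with $z_0>0$. If $\Psi=o(\ln\alpha)$, take it critical and put $\psi(T)=\Psi(\exp(\omega^2T))$. If $\lim\Psi/\ln\alpha\ge1/2$, take $t_2$ slightly above its critical value and put $\psi(T)=\Psi(A^2T)$. This second rule is regular. Its margin $t$ exceeds $z_0$, because both expressions in (\ref{stat}) are negative at $t=z_0$.

In both cases $\psi(T)=o(T)$ and $\psi(T)/\ln T\to\nu\in[1/2,\infty]$. The function $\psi$ is positive, increasing and concave on some half-line $[T_0,\infty)$. In particular, $\psi((1+o(1))T)\sim\psi(T)$.

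We first find, for any small $z_1>0$, a function $0<g_0\le1$ on $(0,z_1]$ such that
\begin{equation}\label{laplace}
\int_0^{z_1}g_0(z)H(z\sqrt T)\varphi(z)\,dz=\exp\big(-(1+o(1))\psi(T)\big).
\end{equation}
If $\nu<\infty$, take $g_0(z)=z^{2\nu-1}$. The integral is then of order $T^{-\nu}$. If $\nu=\infty$, take the nondecreasing function
\[
g_0(z)=\inf_{T\ge T_0}\exp\big(Tz^2/2-\psi(T)\big).
\]
Since $H(z\sqrt T)\le\exp(-Tz^2/2)$, the integral is at most $\exp(-\psi(T))$. At $z_T=\sqrt{2\psi'(T)}$, which tends to zero, the infimum is attained at $T$ by concavity. The interval $[z_T,z_T+1/T]$ therefore contributes at least $cT^{-3/2}\exp(-\psi(T))$. This proves (\ref{laplace}).

Next we replace $g_0$ by the indicator of a set. Let $m(z)=\int_0^zg_0\varphi$, and define $z_j$ by $m(z_j)=2^{1-j}m(z_1)$ for $j\ge1$. In each $[z_{j+1},z_j]$, choose an interval of gaussian measure $m(z_j)-m(z_{j+1})$, and let $S$ be the union of these intervals. The gaussian measure of $S\cap(0,z]$ is within a factor two of $m(z)$. As $H$ is decreasing, (\ref{laplace}) also holds for the indicator of $S$.

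Finally, give the class $+1$ to $S$, and move the hyperplane at $z_0$ to the point $z'$ defined by $\int_{z_0}^{z'}z\varphi=\int_Sz\varphi$. For small $z_1$, the point $z'$ stays below $t_1$ and below the margin. The moments of order $0,1,2$ of $\gamma$ on $(-z',z')$ are unchanged, and so is its law outside that interval. Hence the solutions of (\ref{stat}) and the constant $A$ or $\omega$ are unchanged. The region $z\ge z'$ contributes $O(\exp(-z_0^2T/2))$ to $G(T^{-1/2})$, which is negligible because $\psi(T)=o(T)$. Equations (\ref{G}) and (\ref{laplace}) and Proposition~\ref{prop:beta} give the result.
\end{proof}

\subsection{Classifiers with bias}
\label{sec:bias}

With a bias, the two margins can move separately. One of them may slide through an empty band while the other stays fixed, and this changes the error without changing $L$. The position selected then depends on terms of order $1/\alpha$ in the cost, which are sensitive to the fine structure of the rule.

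\begin{theorem}\label{thm:bias}
Let $k=1$, with a free bias, and fix $C>0$. There is an interval $I$ of positive length, depending on $C$, with the following property. Let $\Psi:[1,\infty)\to I$ be any function that is slowly varying, in the sense that
\[
\sup_{1\le\tau\le2}|\Psi(\tau\alpha)-\Psi(\alpha)|\to0\qquad(\alpha\to\infty).
\]
Then there is a deterministic unrealizable rule with $\delta>0$, made of countably many parallel hyperplanes, whose learning curve in the thermodynamic limit satisfies
\[
\epsilon_g(\alpha)=\Psi(\alpha)+o(1).
\]
\end{theorem}

For instance, $\Psi(\alpha)=c_1+c_2\sin\sqrt{\ln\alpha}$, with suitable $c_1,c_2>0$, gives a learning curve that has no limit.

\begin{proof}
{\it A segment of minimizers.} Take $t_1>0$ small, and define $t_2$ by $\int_0^{t_1}\varphi=\int_{t_1}^{t_2}\varphi$. Thus $t_2\sim2t_1$ as $t_1\to0$. Let $j_0$ be a large integer, and let $S$ be a measurable subset of $\{z:|z+t_2|\le1/j_0\}$. We put $y=+1$ exactly when
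\[
z\in S\cup(z_-,z_+)\cup(t_2,\infty),
\]
where $z_\pm$ will be close to $\pm t_1$. This rule is unrealizable, and $\delta>0$ for small $t_1$.

Consider the fields
\[
h_r(x)=r(z+t_2)-1,\qquad 1/t_2\le r\le2/(z_++t_2).
\]
Their negative margin is at $-t_2$, and their positive margin is in $[z_+,t_2]$. Up to null sets, the event $yh_r<1$ is the same for all of them:
\[
U=\{y=1,\ z<z_+\}\cup\{y=-1,\ z>-t_2\}.
\]
They all minimize $L$ provided that $\E[y;U]=\E[yz;U]=0$. For $S=\emptyset$ and $z_\pm=\pm t_1$, this holds by symmetry and the choice of $t_2$. The derivatives of the two expressions with respect to $z_\pm$ are $\pm2\varphi(z_\pm)(1,z_\pm)$, which are linearly independent. The set $S$ only adds terms of the order of its measure. For large $j_0$ we can therefore solve for $z_\pm$, continuously in $S$ with respect to convergence in measure.

Let $q_S=P(U)$, and let $\epsilon_S(\theta)$ be the error of the classifier $\sgn(z-\theta)$. Its derivative on $(z_-,z_+)$ is $\varphi(\theta)>0$. The threshold of $h_r$ is $\theta=1/r-t_2$, and it ranges over $[(z_+-t_2)/2,0]$. The interval $\Theta=[-t_1/3,-t_1/6]$ lies in the interior of this range, and in $(z_-,z_+)$.

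Let $I$ be a compact interval of positive length in the interior of $\epsilon_\emptyset(\Theta)$. For large $j_0$, we have $I\subset\epsilon_S(\Theta)$ for every $S$. For $\epsilon\in I$, define
\begin{equation}\label{ps}
p_S(\epsilon)=\tfrac12Cq_S\,(t_2+\theta),\qquad\text{where }\theta\in\Theta\text{ and }\epsilon_S(\theta)=\epsilon .
\end{equation}
If $t_1$ is small enough, depending on $C$, and $j_0$ is large, these numbers lie in a compact subset of $(0,1/3)$. We may also assume that $\varphi>1/3$ within distance $1/j_0$ of $-t_2$.

{\it The choice of $S$.} For $j=j_0,j_0+1,\dots$ in turn, consider the two cells
\[
1/(j+1)<\pm(z+t_2)\le1/j .
\]
Let $S_j$ be the part of $S$ chosen in the earlier cells. In each of the two cells, add to $S$ an interval such that the remaining gaussian measure is $p_{S_j}(\Psi(j^2))$ times the length of the cell.

Since $S_j\to S$ in measure, $p_{S_j}\to p_S$ uniformly on $I$. Put $p(\alpha)=p_S(\Psi(\alpha))$. The cells at a distance of order $\alpha^{-1/2}$ from $-t_2$ have $j^2$ of order $\alpha$, and length of order $1/\alpha$. Slow variation and the boundedness of the density thus give, uniformly for bounded $\tau>0$,
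\begin{equation}\label{dens}
\sqrt\alpha\;P\big(y=-1,\ 0<\pm(z+t_2)<\tau/\sqrt\alpha\big)=p(\alpha)\,\tau+o(1).
\end{equation}

{\it The field selected by the SMC.} Use the affine coordinates $(r,a,n)$ given by
\[
h(x)=h_r(x)+(a+n\cdot x_\perp)/\sqrt\alpha,\qquad x_\perp=(x_2,\dots,x_N).
\]
Restrict to $|(a,n)|\le R$ and $r\in J$. Here $J$ is a compact interval in the interior of the range of $r$, whose own interior contains $1/(t_2+\theta)$ for all $\theta\in\Theta$.

Let $D$ be the remainder relative to $h_r$, and let $Y=a+n\cdot x_\perp$. A positive pattern contributes only if $|Y|\ge c\sqrt\alpha$, so these patterns contribute $o(1/\alpha)$ to $\E D$. A negative pattern contributes $|r(z+t_2)+Y/\sqrt\alpha|$ when $z+t_2$ lies between $0$ and $-Y/(r\sqrt\alpha)$, and nothing otherwise. By (\ref{dens}) and dominated convergence,
\[
\alpha\,\E D=\frac{p(\alpha)}{2r}\big(a^2+|n|^2\big)+o(1).
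\]

For a typical training set, the same formula holds for $\alpha P_MD$, by Lemma~\ref{lem:unif} with $\vartheta=1/\ln\alpha$. The vector $B$ does not depend on $r$, and $\sigma^2=q_S$. Moreover $L_M(h_r)-L_M(h_{r'})=-B\cdot(h_r-h_{r'})=O(\alpha^{-2})$. Write $p=p(\alpha)$ and $e=B_\perp/|B_\perp|$. Up to an additive constant and a uniform $o(1)$, (\ref{expand}) shows that $\alpha F(h)$ equals
\[
\frac p{2r}\big(a^2+|n|^2\big)-\sigma\,e\cdot n+\frac{r^2}{2C}.
\]
Up to another constant, this is
\[
\frac p{2r}\Big(a^2+\Big|n-\frac{r\sigma}p\,e\Big|^2\Big)+\frac{(r-r_*)^2}{2C},\qquad r_*=\frac{Cq_S}{2p}.
\]
By (\ref{ps}), $r_*=1/(t_2+\theta)$, where $\theta\in\Theta$ and $\epsilon_S(\theta)=\Psi(\alpha)$.

For large $R$, the last expression vanishes at an interior point of our convex domain and is at least $c$ on its boundary. By convexity, every minimizer of $F$ lies inside, and it satisfies $\hat r=r_*+o(1)$. Thus $\|\hat h-h_{r_*}\|\to0$, and $\epsilon(\hat h)=\Psi(\alpha)+o(1)$.
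\end{proof}

\section{Conclusions}
\label{sec:concl}

The regimes found in~\cite{RG} are not universal, even among rules made of five parallel hyperplanes. For gaussian patterns and unrealizable rules with $\delta>0$, what is universal is a slowest law. Without bias it is $\alpha^{-1/2}$ for $k=2$ and $(\ln\alpha)^{-1/2}$ for $k=1$. Theorem~\ref{thm:every} shows that these are the only restrictions on the leading exponent of a subexponential logarithmico-exponential law. With a bias, the bound for $k=2$ survives, while for $k=1$ even convergence can fail in the thermodynamic limit.

The difference between the two exponents lies in where the loss is curved. For $k=2$, every pattern near the separating hyperplane contributes curvature, whatever its class. For $k=1$ only the patterns on the margin do, and the rule can remove them. This gives a reason to prefer $k=2$, to be weighed against its greater sensitivity to distant errors, pointed out in~\cite{RG}.

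The rules that are slower than $\alpha^{-1/2}$ in our examples satisfy exact balance conditions such as (\ref{crit}). They determine the worst case, and we do not claim that they are generic. Theorem~\ref{thm:bias} takes $N\to\infty$ before $\alpha\to\infty$, and it does not decide whether exponential decay can persist with a bias. Non-gaussian patterns and mappings to a feature space remain open.

\begin{thebibliography}{99}

\bibitem{CV} C. Cortes and V. Vapnik, Support-vector networks, Machine Learning 20 (1995) 273.

\bibitem{SST} H. S. Seung, H. Sompolinsky and N. Tishby, Statistical mechanics of learning from examples, Phys. Rev. A 45 (1992) 6056.

\bibitem{RG1} S. Risau-Gusman and M. B. Gordon, Statistical mechanics of learning with soft margin classifiers, Phys. Rev. E 64 (2001) 031907.

\bibitem{RG} S. Risau-Gusman and M. B. Gordon, Learning curves for Soft Margin Classifiers, arXiv:cond-mat/0203315.

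\bibitem{AKLZ} B. Aubin, F. Krzakala, Y. M. Lu and L. Zdeborov\'a, Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization, arXiv:2006.06560.

\bibitem{Koo} J.-Y. Koo, Y. Lee, Y. Kim and C. Park, A Bahadur representation of the linear support vector machine, J. Mach. Learn. Res. 9 (2008) 1343.

\bibitem{WYCL} X. Wang, Z. Yang, X. Chen and W. Liu, Distributed inference for linear support vector machine, arXiv:1811.11922.

\bibitem{BLSS} S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, arXiv:1206.6442.

\bibitem{ABHU} P. Awasthi, M.-F. Balcan, N. Haghtalab and R. Urner, Efficient learning of linear separators under bounded noise, arXiv:1503.03594.

\bibitem{Ji} Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp, Agnostic learnability of halfspaces via logistic loss, arXiv:2201.13419.

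\bibitem{Dev} L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, IEEE Trans. Pattern Anal. Mach. Intell. 4 (1982) 154.

\bibitem{FT} D. Feldman and H. G. Tucker, Estimation of non-unique quantiles, Ann. Math. Statist. 37 (1966) 451.

\bibitem{Knight} K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions, Ann. Statist. 26 (1998) 755.

\bibitem{Pollard} D. Pollard, Asymptotics for least absolute deviation regression estimators, Econometric Theory 7 (1991) 186.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995) 131.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323.

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in {\it Handbook of the Geometry of Banach Spaces}, vol. 1, North-Holland (2001).

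\bibitem{LT} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces}, Springer (1991).

\bibitem{Hardy} G. H. Hardy, {\it Orders of Infinity}, Cambridge University Press (1910).

\end{thebibliography}

\end{document}
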